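# Learning a Token Counter from Queries and Text: Polynomial for BPE, Cryptographically Hard for Unigram

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Token counts do not determine token boundaries, so tools that probe a hidden tokenizer aim only to reproduce its counts. We determine, for four standard tokenizer families, when this can be done efficiently. For every BPE or greedy longest-match tokenizer whose vocabulary has total length $N$, one polynomial-time algorithm with exact count queries mispredicts at most $2N+1$ counts on any input stream. It needs neither the vocabulary nor a list of candidates. It learns from unlabeled samples of any text distribution and extends to hidden finite-state preprocessing. Unigram tokenizers behave differently. We prove that their scores can encode any min-plus branching program so that counts, on all strings, reveal only the program's decisions. Consequently, if pseudorandom functions exist in $\mathrm{NC}^1$, there are Unigram tokenizers and input distributions whose counts cannot be learned in polynomial time, even from a known vocabulary. Over a polynomial-size alphabet, with any constant bound $L\ge 39$ on piece length, even estimation within a factor $\sqrt{L/26}$ is infeasible, although input length alone achieves $\sqrt L$. Hardness also holds over bytes, with pieces of logarithmic length. Access to boundaries makes Unigram counts learnable again. Boundaries can therefore be computationally necessary for a task that asks only for counts.

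## 1 INTRODUCTION

Applications built on a hosted language model need token counts to predict cost and to fit a context window. When the tokenizer is private, the natural remedy is to query the provider's count endpoint and build a local copy of the counter. Gupta (2026) and Land (2026) construct such emulators, and Debenedetti et al. (2024) extract a vocabulary from a related side channel.

TokenProbe (Anonymous, 2026) proves a limit on these efforts. Two BPE tokenizers can have the same count on every input and still place boundaries differently. That work treats the count function as the attainable target, and recovers it on a finite domain by eliminating members of an enumerated family of 24 tokenizers. A realistic tokenizer comes from a family far too large to enumerate. The question behind the practical tools is therefore still open: can the count function of an unknown tokenizer be learned efficiently from counts?

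The answer depends on the segmentation rule. BPE counts can be learned without resolving a single merge priority, because the matrix of counts of concatenated strings has small rank. For Unigram, the gap between counts and boundaries becomes a hiding place. We construct scores that carry out a secret computation by moving boundaries. They leave the number of tokens unchanged until the whole computation has finished.

We make three contributions. First, we prove that BPE and greedy counts are learnable in polynomial time from count queries and sample text, with a linear mistake bound (Section 4). Second, we prove unconditionally that a Unigram count oracle can serve as an exact black box for any min-plus branching program. Under a standard cryptographic assumption, this rules out efficient emulation in the worst case, even approximate emulation (Section 5). Third, we show how the answer changes with score precision, with access to boundaries, and without chosen queries (Section 6). Table 1 gives the resulting classification.

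**Table 1:** Learning the count function under arbitrary input distributions. "Hard" entries are worst-case statements that assume pseudorandom functions in $\mathrm{NC}^1$ and allow an alphabet of polynomial size. The Unigram entries also hold over bytes.

| Family | Logged counts | Count queries | Segment queries |
|---|---|---|---|
| BPE | hard (Prop. 12) | **polynomial** (Thm. 2) | polynomial |
| Greedy | hard (Prop. 12) | **polynomial** (Thm. 2) | polynomial |
| Fewest-piece | hard (Prop. 12) | polynomial (Prop. 6) | polynomial |
| Unigram | hard | **hard** (Thm. 8) | polynomial (Prop. 11) |

## 2 RELATED WORK

**Tokenization and extraction.** We study BPE (Sennrich et al., 2016), the greedy rule of WordPiece (Song et al., 2021), fewest-piece segmentation (Schmidt et al., 2024), and Unigram (Kudo, 2018). Vocabulary extraction (Debenedetti et al., 2024) does not settle count emulation, since BPE and Unigram counts also depend on priorities or scores. TokenProbe's procedure computes with every candidate. Its Proposition 8 shows that queries alone cannot exactly recover an unrestricted greedy counter, which is why we also supply sample text. To our knowledge, neither a polynomial-time guarantee for emulating BPE counts nor a hardness result for emulating Unigram counts has been published.

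**Finite-state descriptions.** Berglund et al. (2024) and Cognetta & Okazaki (2024) build automata from a known tokenizer, and Nidhögg (2026a) treats finite-state pipelines. Canonical BPE sequences are characterized by their adjacent pairs (Vieira et al., 2025; Nidhögg, 2026b, who traces the statement to GitHub's `bpe` crate). Lemma 3 is a form of that characterization. Our rank bound for BPE is a short consequence of it.

**Query learning and cryptography.** Algorithm 1 is the learner of Beimel et al. (2000) for weighted automata over a field, with the binary search of Rivest & Schapire (1993). Unigram segmentation instead uses the min-plus semiring, where such methods face known obstacles (Daviaud & Johnson, 2023; Okudono et al., 2024). Repeating an input so that an automaton can simulate a circuit is due to Pitt & Warmuth (1990) and Kearns & Valiant (1994). Making queries useless by checking their validity follows Angluin & Kharitonov (1995). These techniques do not by themselves apply to a tokenizer, which has no hidden states and answers on every fragment of a computation. Theorem 7 supplies the missing step.

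## 3 OBSERVATION MODEL AND LEARNING TARGETS

Let $\Sigma$ be a known alphabet with at least two symbols, and let $\lambda$ be the empty string. A vocabulary $V$ is a finite set of nonempty strings, called pieces, that contains $\Sigma$. Put $N=\sum_{t\in V}|t|$ and $L=\max_{t\in V}|t|$. A tokenizer maps $x$ to a sequence $S(x)$ of pieces with concatenation $x$, and $C(x)$ is the length of that sequence. The four families are as follows.

- **BPE** has an arbitrary ordered list of merges $(u,v)$ with $u,v,uv\in V$. Starting from single symbols, it repeatedly performs the highest-priority applicable merge at its leftmost occurrence.
- **Greedy** tokenization repeatedly removes the longest prefix that is a piece.
- **Unigram** has costs $c:V\to\{1,\dots,2^b\}$ and selects a segmentation of minimum total cost. Ties favor the longest last piece, recursively.
- **Fewest-piece** tokenization is Unigram with all costs equal.

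Choosing $\theta>0$ with $\sum_t e^{-\theta c(t)}=1$ turns Unigram costs into the usual probabilities without changing any segmentation. The size of a tokenizer is $N$, plus $b$ for Unigram.

**Definition 1 (Count emulation).** *Let $\mathcal D$ be an unknown distribution on strings of length at most $\ell$. With* logged counts*, the learner receives independent pairs $(x,C(x))$ with $x\sim\mathcal D$. With* count queries *or* segment queries*, it receives samples from $\mathcal D$ and may request $C(x)$, respectively $S(x)$, for any string $x$. It outputs an* emulator *$\widehat C$, a program with no oracle access.*

*A family is* learnable *if, for every target and every $\mathcal D$, the learner achieves $\Pr_{x\sim\mathcal D}[\widehat C(x)\ne C(x)]\le\varepsilon$ with probability at least $1-\delta$. The learner is given $\ell$ and a bound on the target's size. Both it and the emulator must run in time polynomial in these, $1/\varepsilon$ and $1/\delta$.*

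We also use an online protocol. Inputs arrive in any order, and the learner predicts each count before seeing it. Queries are allowed only between inputs. A learner that changes its predictor only after mistakes, and makes at most $R\ge1$ of them, meets the accuracy requirement of Definition 1 (Angluin, 1988). To see this, test its $j$th predictor on $\lceil\varepsilon^{-1}\ln(2j^2/\delta)\rceil$ fresh samples, feed back a mistake if one occurs, and otherwise stop. This uses $O(R\varepsilon^{-1}\log(2R/\delta))$ samples and fails with probability at most $\sum_j\delta/(2j^2)<\delta$.

**Hidden preprocessing.** A *$q$-state wrapper* consists of an integer $\kappa$ and a transducer with $q$ states in which every input has exactly one accepting path. Each transition reads one symbol and writes a string over $\Sigma\cup\{\#\}$. Initial and final states may also write such strings. If the output on $x$ is $z_0\#\cdots\#z_k$ with $z_i\in\Sigma^*$, the endpoint reports $\kappa+\sum_iC(z_i)$. This models fixed templates, special-token offsets, and finite-state normalization and pretokenization. The wrapper's description counts toward the target's size.

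**Cryptographic assumptions.** The *PRF assumption* states that there is a keyed family $F_K:\{0,1\}^n\to\{0,1\}$ with two properties. Each $F_K$ has a fan-in-two circuit of depth $O(\log n)$. For a random key, no polynomial-time algorithm with oracle access distinguishes $F_K$ from a random function with non-negligible advantage. This follows from the decisional Diffie–Hellman assumption (Naor & Reingold, 2004).

The *exponential PRF assumption* requires advantage $o(1)$ against time $2^{\gamma n}$, for some $\gamma>0$. It is a stronger conjecture, with candidates in Boneh et al. (2018), and only Proposition 10 uses it.

## 4 LEARNABILITY: BPE COUNTS HAVE LINEAR RANK

**Theorem 2 (Emulation without candidates).** *Let $f$ be the count function of a BPE or greedy tokenizer, and put $R=2N+1$. If the tokenizer is behind a $q$-state wrapper, let $f$ be the reported count and put $R=q(2N+3)$. Algorithm 1, given only $\Sigma$ and exact count queries, makes at most $R$ mistakes on any input stream.*

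*On inputs of length at most $\ell$, it takes polynomial time per input and makes $O(R^2(|\Sigma|+\log\ell))$ queries in total, each of length at most $R+\ell$. Both families are therefore learnable with count queries.*

For $f:\Sigma^*\to\mathbb Q$, let $\rho(f)$ be the rank over $\mathbb Q$ of the Hankel matrix $(f(xy))_{x,y\in\Sigma^*}$. We bound this rank and then charge each mistake to one dimension.

**Lemma 3 (Splicing).** *For BPE, the displayed occurrence of a piece $t$ is a token of $S(xty)$ if and only if $t$ is the last token of $S(xt)$ and the first token of $S(ty)$. In that case $C(xty)=C(x)+1+C(y)$.*

*Proof.* Consider any substring, up to the time a merge first crosses one of its ends. Each merge performed inside it is the best available overall, and hence the best available inside it. These merges therefore form an initial part of the run on the substring alone. If its ends are never crossed, they form that entire run.

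Applying this observation to $xt$, $ty$, $x$ and $y$ proves necessity and the count formula.

Conversely, assume both conditions, and suppose some merge crosses an end of $t$. Take the first such merge. If it crosses the left end, the right end is still intact, so the same merge occurs in the run on $xt$. This contradicts the first condition. Crossing the right end likewise contradicts the second. Thus neither end is crossed, so $S(xty)$ begins with $S(xt)$, whose last token is $t$. □

**Lemma 4 (Count rank).** *BPE and greedy tokenizers satisfy $\rho(C)\le2N+1$. Placing any tokenizer behind a $q$-state wrapper gives a function of rank at most $q(\rho(C)+2)$.*

*Proof.* *BPE.* There are $N$ pairs $(\alpha,\beta)$ with $\alpha\beta\in V$ and $\beta\ne\lambda$. Let $I_{\alpha,\beta}(x)$ indicate that $x=x'\alpha$ for some $x'$ and that $\alpha\beta$ is the last token of $S(x\beta)$. Let $J_{\alpha,\beta}(y)$ indicate that $y=\beta y'$ for some $y'$ and that $\alpha\beta$ is the first token of $S(\alpha y)$.

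If $y\ne\lambda$, exactly one token of $S(xy)$ covers the first symbol of $y$. Lemma 3 gives

$$C(xy)=\sum_{(\alpha,\beta)}I_{\alpha,\beta}(x)\,J_{\alpha,\beta}(y)\,\bigl(C(x')+1+C(y')\bigr). \tag{1}$$

Each summand has rank at most two. The column $y=\lambda$ adds at most one.

*Greedy.* Tokenize $x$ until the unread suffix $\alpha(x)$ is a prefix of some piece, possibly the empty prefix. Let $k(x)$ tokens have been removed. At each earlier token start, no matching piece can extend beyond $x$, so appending $y$ changes none of these choices. Hence $C(xy)=k(x)+C(\alpha(x)y)$. Since $\alpha(x)$ takes at most $N+1$ values, $\rho(C)\le N+2\le 2N+1$.

*Wrappers.* Define $G(z_0\#\cdots\#z_k)=\kappa+\sum_iC(z_i)$. Then $G(xy)$ is a function of $x$, plus a function of $y$, plus the count of the last chunk of $x$ joined to the first chunk of $y$. Thus $\rho(G)\le\rho(C)+2$.

Delete transducer states that lie on no accepting path. For each remaining state $s$, at most one path reads $x$ from an initial state to $s$. Likewise, at most one path reads $y$ from $s$ to acceptance. Write $o_s(x)$ and $o'_s(y)$ for their outputs. The reported count of $xy$ is the sum of $G(o_s(x)o'_s(y))$ over the states for which both paths exist. Each state contributes a matrix of rank at most $\rho(G)$. □

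**The emulator.** The learner keeps pairs of strings $(u_1,v_1),\dots,(u_k,v_k)$ for which $H=(f(u_iv_j))_{i,j}$ is invertible. Define

$$H_a=(f(u_iav_j))_{i,j},\qquad \mathrm{row}(u)=(f(uv_j))_j,\qquad \mathrm{col}(v)=(f(u_iv))_i.$$

For $x=a_1\cdots a_d$ and $0\le i\le d$, put

$$\phi_i=\mathrm{row}(\lambda)\,H^{-1}(H_{a_1}H^{-1})\cdots(H_{a_i}H^{-1})\,\mathrm{col}(a_{i+1}\cdots a_d). \tag{2}$$

The value $\phi_d$ depends only on $x$ and stored entries. When $k=0$, all these values are zero.

> **Algorithm 1: Count emulation** (after Beimel et al., 2000)
>
> 1. Start with no pairs. On input $x=a_1\cdots a_d$, predict $\phi_d$ and observe $f(x)$. If the prediction is correct, wait for the next input.
> 2. Otherwise, if $\phi_0\ne f(x)$, append the pair $(\lambda,x)$.
> 3. If instead $\phi_0=f(x)\ne\phi_d$, use binary search to find $i$ with $\phi_{i-1}\ne\phi_i$. Put $y=a_{i+1}\cdots a_d$. Find a coordinate $j$ at which $\mathrm{col}(a_iy)$ and $H_{a_i}H^{-1}\mathrm{col}(y)$ differ, and append $(u_ja_i,y)$.
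> 4. Query the new entries of $H$, of every $H_a$, of $\mathrm{row}(\lambda)$ and of $\mathrm{col}(\lambda)$.

**Lemma 5 (Mistakes and rank; Beimel et al., 2000).** *Let $f$ be integer-valued with $\rho(f)\le R$. Algorithm 1 makes at most $R$ mistakes and obeys the query bounds of Theorem 2. Its time per input is polynomial in $R$, $\ell$, $|\Sigma|$ and the bit length of the answers.*

*Proof.* The coordinate in step 3 exists, because otherwise (2) would give $\phi_{i-1}=\phi_i$. In both steps 2 and 3, the appended pair $(u,v)$ satisfies $f(uv)\ne\mathrm{row}(u)H^{-1}\mathrm{col}(v)$. The enlarged matrix therefore has determinant

$$\det H\cdot\bigl(f(uv)-\mathrm{row}(u)H^{-1}\mathrm{col}(v)\bigr)\ne0.$$

It is a submatrix of the Hankel matrix, so at most $R$ pairs are ever appended.

The stored entries take $O(|\Sigma|R^2)$ queries. Each mistake needs $O(1+\log\ell)$ further columns of at most $R$ entries. By induction, $|u_i|<R$ and $|v_i|\le\ell$. The remaining work is exact inversion and multiplication of rational matrices of polynomial bit length. □

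Lemmas 4 and 5 prove Theorem 2. The emulator contains no merge list, so the priorities that counts cannot identify never have to be chosen. Fewest-piece tokenizers admit a simpler argument.

**Proposition 6 (Fewest-piece counts).** *Fewest-piece counts are learnable with at most $|V|$ mistakes and $O(|V|\ell^2)$ count queries.*

*Proof.* Predict using a known subset $V'\subseteq V$, initially $\Sigma$. A mistake on $x$ implies that some piece of $V\setminus V'$ occurs in $x$. Query every substring of $x$, and add those whose count is one. □

## 5 HARDNESS: UNIGRAM COUNTS HIDE A PROGRAM

A *min-plus program* $P$ of width $w$, length $m$ and weight bound $B\ge1$ consists of integers $\omega_k(s,s',e)\in[-B,B]$, for $k\in[m]$, $s,s'\in[w]$ and $e\in\{0,1\}$. It *accepts* $y\in\{0,1\}^m$ if

$$\mathrm{val}_P(y)=\min_{s_0,\dots,s_m\in[w]}\ \sum_{k=1}^m\omega_k(s_{k-1},s_k,y_k)<0. \tag{3}$$

A tokenizer can represent the state $s_k$ by the offset of a boundary. The difficulty is that a learner may query any fragment of an input and so examine a few weights at a time. The next theorem closes every such leak. Write $\mathrm{occ}(u,x)$ for the number of occurrences of $u$ in $x$.

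**Theorem 7 (Counts as an exact black box).** *Fix integers $w,m\ge1$ and $g\ge2$. There are an alphabet $\Gamma$, a vocabulary $V$ with $L\le(g+1)(w+2)$, an encoding $E:\{0,1\}^m\to\Gamma^*$, and a function $C_0$ with $C_0(E(y))=m$, all computable in polynomial time, with the following property.*

*For every min-plus program $P$ of width $w$, length $m$ and weight bound $B$, there are Unigram costs on $V$ with $b=\log_2B+O(\log(gm))$ such that, for every $x\in\Gamma^*$,*

$$C(x)=C_0(x)+\bigl((g-1)m+1\bigr)\sum_{y\text{ accepted by }P}\mathrm{occ}(E(y),x). \tag{4}$$

*The occurrences of encoded inputs in $x$ can be found and decoded in polynomial time. The same holds over any fixed alphabet with at least two symbols, with $L$ multiplied by $O(\log(gmw))$.*

Thus $C(E(y))$ is $gm+1$ if $P$ accepts $y$, and $m$ otherwise. Since $V$, $E$ and $C_0$ do not depend on $P$, every count query can be answered from the decisions of $P$ alone.

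*Proof.* **Strings.** Put $p=w+2$ and $T=gm+1$. Consider positions $1,\dots,pT$, and call $pg,2pg,\dots,mpg$ the *reading positions*. The alphabet has two symbols for each reading position, representing its two bit values, and one symbol for every other position. The string $E(y)$ lists all positions in order, with $y_k$ at the $k$th reading position.

A *run* is a nonempty substring of some $E(y)$, and it is *complete* if it is all of $E(y)$. A run *on $(i,j]$* occupies positions $i+1,\dots,j$ and has endpoints $i$ and $j$.

**Pieces.** Besides single symbols, $V$ contains two kinds of pieces.

- For $1\le k<m$, the two runs on $(pg(k-1),\,pgk]$ are *long pieces of index $k$*. The two runs on $(pg(m-1),\,pT]$ are long pieces of index $m$.
- For $j\in[T]$, the *short pieces of step $j$* are the runs on $(p(j-1)+s,\ pj+s']$, with offsets allowed by the following table.

| Step | Offsets | Perturbation $\eta$ |
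|---|---|---|
| $j=1$ | $s=0$, $s'\in[w]$ | $0$ |
| $j=gk$, $k\in[m]$ | $s,s'\in[w]$ | $2\omega_k(s,s',e)$, where $e$ is the bit in the piece |
| $j=T$ | $s\in[w]$, $s'=0$ | $1$ |
| any other $j$ | $s=s'\in[w]$ | $0$ |

The cases are disjoint because $g\ge2$. A short piece of step $j$ has length between $2$ and $p+w$. It contains exactly one position divisible by $p$, namely $pj$, so it carries a bit exactly when $j=gk$. Long pieces have length between $2p$ and $(g+1)p$.

**Costs.** Assign public *base costs*

$$\mathrm{base}(\text{long})=T,\qquad \mathrm{base}(\text{short})=m,\qquad \mathrm{base}(\text{single symbol})=2mT+1. \tag{5}$$

Set $\eta=0$ on long pieces and single symbols, and define $c=\Lambda\cdot\mathrm{base}+\eta$ with $\Lambda=4mB+3$. These costs are positive integers of the stated bit length.

Break any string wherever the position fails to increase by exactly one. This splits it into maximal runs, and no piece crosses a break. A minimum-cost segmentation thus restricts to a minimum-cost segmentation of each maximal run. It suffices to determine the number of tokens in any minimum-cost segmentation of a run.

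A segmentation of a run uses at most one short piece of each step and at most one long piece of each index. Its total perturbation has absolute value at most $2mB+1<\Lambda/2$. Hence every minimum-cost segmentation also minimizes base cost.

**Incomplete runs.** Take two segmentations of an incomplete run with equal base cost. Let them use $(a_1,a_2,a_3)$ and $(a'_1,a'_2,a'_3)$ long pieces, short pieces and single symbols.

Long and short pieces together contribute at most $2mT$ to either base cost. Taking integer quotients by $2mT+1$ therefore gives $a_3=a'_3$, and so

$$T(a_1-a'_1)=m(a'_2-a_2). \tag{6}$$

Since $\gcd(T,m)=1$, the integer $m$ divides $a_1-a'_1$. Long pieces of all $m$ indices would cover a complete run, so $a_1,a'_1\le m-1$. It follows that $a_1=a'_1$, and then $a_2=a'_2$.

All segmentations of minimum base cost thus have the same number of tokens. Define $C_0$ on the run to be this number, which dynamic programming computes from (5). The true count equals it for every $P$.

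**Complete runs.** The segmentation of $E(y)$ into long pieces has base cost $mT$, so an optimal segmentation uses no single symbol. Every endpoint of a long piece is divisible by $p$. No endpoint of a short piece is, except $0$ and $pT$. An optimal segmentation is therefore entirely long or entirely short.

The long segmentation has $m$ tokens and cost $\Lambda mT$. The short segmentations have $T$ tokens and correspond to the sequences $s_0,\dots,s_m$ in (3). The cheapest costs

$$\Lambda mT+2\,\mathrm{val}_P(y)+1.$$

The count is consequently $T$ if $P$ accepts $y$, and $m$ otherwise.

Set $C_0(E(y))=m$, and extend $C_0$ additively over maximal runs. The occurrences of encoded inputs are exactly the complete maximal runs, and $T-m=(g-1)m+1$. This proves (4). Section A.1 transfers the construction to a fixed alphabet. □

Equation (6) is the hiding mechanism. The secret weights may move boundaries on any fragment. However, the smallest exchange of long pieces for short ones that preserves base cost replaces all $m$ by all $T$, and only a complete input has room for it.

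We now hide a pseudorandom function. An estimate $\widehat C$ is *within a factor $A$* of $C$ if $C/A\le\widehat C\le AC$.

**Theorem 8 (Unigram counts cannot be emulated).** *Under the PRF assumption, for each $n$ there are a vocabulary, an efficiently samplable input distribution, and a distribution over Unigram costs, with $N$, $b$ and $\ell$ polynomial in $n$, such that the following holds. Give a polynomial-time learner the vocabulary, the input distribution and count queries. Its polynomial-time emulator is within a factor $A$ of the count of a fresh input with probability at most $1/2+\mathrm{negl}(n)$. The probability is over the costs, the learner and the input.*

*This holds in each of three regimes:*

*(a) pieces have length at most $L$, for any constant $L\ge39$, the alphabet has polynomial size, and $A=\sqrt{L/26}$;*

*(b) the alphabet is any fixed one with at least two symbols, $L=O(\log n)$, and $A$ is any constant;*

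*(c) $b=O(\log n)$, $L=O(n)$, the alphabet has polynomial size, and $A$ is any constant.*

Every tokenizer satisfies $|x|/L\le C(x)\le|x|$, so $|x|/\sqrt L$ is always within a factor $\sqrt L$. By part (a), polynomially many count queries improve on this guarantee by at most an absolute constant.

For the proof we use Barrington's theorem (1989). A circuit of depth $O(\log n)$ is computed by a deterministic branching program of width five and polynomial length, which ends in one of two fixed states according to the output. Insert identity layers so that the program for $F_K$ reads the bits of its input $z$ in order $Q\ge2$ times, where $Q=\mathrm{poly}(n)$ does not depend on $K$. It then makes one pass over the repeated string $z^Q$. A learner might supply unequal copies of $z$, so these must be detected.

**Lemma 9 (Consistency checks).** *For each $r\in[n]$ and each key $K$, there is a min-plus program of width $5+6r$, length $m=Qn$ and weight bound $m2^{\lceil n/r\rceil}$ that rejects exactly the strings $z^Q$ with $F_K(z)=0$.*

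*Proof.* At first allow weight $+\infty$ for forbidden transitions. We use disjoint components, so the program's value is the minimum of their values.

The first component follows the width-five program from its start state. Its transitions have weight zero, except that entering the accepting state in the last layer has weight $-1$.

Next, partition $[n]$ into $r$ groups of size at most $\lceil n/r\rceil$, and view $y$ as $Q$ blocks of $n$ bits. For a fixed group, let $X_j$ be the integer whose binary digits are that group's bits in block $j$. For each sign $\sigma=\pm1$, add a component with states *wait*, *read* and *done*.

A path stays in *wait* throughout block one and collects $-\sigma X_1$, one digit at a time. At the first layer of a later block $j$ it may enter *read*, where it collects $\sigma X_j$. At the first layer of the following block, if there is one, it must enter *done* and stay there. All other allowed transitions have weight zero, and a path may not finish in *wait*. The component's value is $\min_{j\ge2}\sigma(X_j-X_1)$.

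If the blocks are all equal, these $2r$ values are zero, and the first component decides acceptance. Otherwise at least one of them is negative.

The finite weights have absolute value at most $B_0=2^{\lceil n/r\rceil}$. Replace $+\infty$ by $mB_0$. A path using such a transition has weight at least $mB_0-(m-1)B_0>0$, so acceptance is unchanged. □

*Proof of Theorem 8.* Apply Theorem 7 to the program of Lemma 9, with a random key $K$. Let the input be $E(z^Q)$ for uniform $z$. Its count is $m$ if $F_K(z)=0$ and $gm+1$ otherwise.

Suppose that a learner and its emulator run in time $\tau$ and succeed within a factor $\sqrt g$ with probability $1/2+\Delta$. Given an oracle $F$, run the learner for at most $\tau$ steps and answer its queries by (4). Treat a string $y$ with unequal blocks as accepted, and call $F(z)$ when $y=z^Q$. This takes time polynomial in $\tau$ and $n$, and makes at most $\tau$ oracle calls.

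Now draw a fresh $z$ and run the emulator on $E(z^Q)$ for at most $\tau$ steps. Guess that $F(z)=1$ exactly when its estimate exceeds $m\sqrt g$. Query $F(z)$, and report whether the guess was correct.

If $F=F_K$, the simulation is exact. An estimate within a factor $\sqrt g$ gives the correct guess, because $(gm+1)/\sqrt g>m\sqrt g$. If $F$ is random, the guess is correct with probability at most $1/2+\tau2^{-n}$. The distinguishing advantage is therefore at least

$$\Delta-\tau2^{-n}. \tag{7}$$

For polynomial $\tau$, the PRF assumption bounds $\Delta$ by a negligible function.

For (a), take $r=1$, so that $w+2=13$, and take $g=\lfloor L/13\rfloor-1$. Then $13(g+1)\le L$, and $g\ge\max\{2,L/26\}$ because $L\ge39$. For (b), take $r=1$, a constant $g\ge\max\{2,A^2\}$, and the fixed-alphabet version of Theorem 7. For (c), take the same $g$ and $r=n$. □

This obstacle is purely computational. A Unigram tokenizer has a description of polynomial length, so exhaustive search would emulate it from polynomially many logged counts (Blumer et al., 1987).

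## 6 PRECISION, BOUNDARIES, AND CHOSEN QUERIES

Parts (a) and (c) of Theorem 8 show that neither short pieces nor low precision alone makes Unigram learnable. Bounding both does.

**Proposition 10 (The cost of precision; proof in Section A.2).** *Every Unigram tokenizer satisfies*

$$\rho(C)\le(L+1)\,N\,(2^{b+1}L+1)^{L-1}.$$

*It can therefore be emulated with count queries in time $2^{O(L(b+\log L))}\,\mathrm{poly}(N,\ell,1/\varepsilon,1/\delta)$.*

*Under the exponential PRF assumption, this exponent is optimal up to a constant factor in the following sense. For every efficiently computable $r=r(n)$ with $1\le r\le n/\log n$, there are instances over polynomial-size alphabets with $L=O(r)$, $b=O(n/r)$ and $N,\ell=\mathrm{poly}(n)$ that require time $2^{\Omega(n)}$ for $\varepsilon=\delta=1/10$.*

Revealing boundaries removes the exponential dependence. An observed segmentation imposes linear inequalities on the costs, as is usual in inverse optimization. An observed count only says that one of many segmentations is optimal.

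**Proposition 11 (Boundaries restore learnability; proof in Section A.3).** *Unigram tokenizers with unknown vocabulary are learnable with segment queries. The guarantee holds for the whole segmentation, and hence for the count.*

In the other direction, the positive results of Section 4 need the ability to choose queries.

**Proposition 12 (Logged counts do not suffice; proof in Section A.4).** *Under the PRF assumption, BPE, greedy and fewest-piece tokenizers with unknown vocabulary over polynomial-size alphabets are not learnable from logged counts, even when $L\le10$.*

## 7 DISCUSSION AND CONCLUSION

Whether a count endpoint can be copied depends on the segmentation rule behind it. An exact BPE endpoint can always be emulated in polynomial time on any distribution the learner can sample, and finite-state preprocessing does not prevent this. Under the PRF assumption, a Unigram endpoint can resist every efficient emulator even after its vocabulary is published. The ambiguity of boundaries given counts is thus harmless for emulating BPE counts, while for Unigram it can conceal the entire computation.

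These results concern worst-case complexity, and we report no experiments. The query bound of Theorem 2 is quadratic in $N$, which is too large a budget for production vocabularies. Its emulator returns no boundaries and does not certify individual predictions. The hard Unigram instances have constructed vocabularies and long inputs without pretokenization, so they do not show that a tokenizer trained on natural text is hard to copy. Two questions remain: whether BPE emulation is possible in polynomial time with nearly linearly many queries, and which natural input distributions make Unigram emulation efficient.

## REFERENCES

D. Angluin. Queries and concept learning. *Machine Learning*, 2(4), 1988.

D. Angluin and M. Kharitonov. When won't membership queries help? *Journal of Computer and System Sciences*, 50(2), 1995.

Anonymous. TokenProbe: What token counts reveal about black-box tokenizers. Submission to ICLR 2027, 2026.

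D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *Journal of Computer and System Sciences*, 38(1), 1989.

A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, and S. Varricchio. Learning functions represented as multiplicity automata. *Journal of the ACM*, 47(3), 2000.

M. Berglund, W. Martens, and B. van der Merwe. Constructing a BPE tokenization DFA. arXiv:2405.07671, 2024.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Occam's razor. *Information Processing Letters*, 24(6), 1987.

D. Boneh, Y. Ishai, A. Passelègue, A. Sahai, and D. J. Wu. Exploring crypto dark matter: New simple PRF candidates and their applications. In *TCC*, 2018.

M. Cognetta and N. Okazaki. Tokenization as finite-state transduction. arXiv:2410.15696, 2024.

L. Daviaud and M. Johnson. Feasability of learning weighted automata on a semiring. arXiv:2309.07806, 2023.

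E. Debenedetti et al. Privacy side channels in machine learning systems. In *USENIX Security*, 2024.

R. Gupta. Reverse engineering Claude's token counter. Technical report, 2026.

M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM*, 41(1), 1994.

T. Kudo. Subword regularization: Improving neural network translation models with multiple subword candidates. In *ACL*, 2018.

S. Land. ctok: Claude's tokenizer, offline, kinda. Software repository, 2026.

M. Naor and O. Reingold. Number-theoretic constructions of efficient pseudo-random functions. *Journal of the ACM*, 51(2), 2004.

N. Nidhögg. Finitely verifiable segmentation: Decidability for every tokenizer with a finite-state verifier. arXiv:2610.30168, 2026a.

N. Nidhögg. The left ripple of byte-pair encoding: Certified lookbehind for every dictionary. arXiv:2611.13061, 2026b.

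T. Okudono, M. Waga, T. Sekiyama, and I. Hasuo. Learning weighted finite automata over the max-plus semiring and its termination. arXiv:2407.09775, 2024.

L. Pitt and M. K. Warmuth. Prediction-preserving reducibility. *Journal of Computer and System Sciences*, 41(3), 1990.

R. L. Rivest and R. E. Schapire. Inference of finite automata using homing sequences. *Information and Computation*, 103(2), 1993.

C. W. Schmidt et al. Tokenization is more than compression. In *EMNLP*, 2024.

R. Sennrich, B. Haddow, and A. Birch. Neural machine translation of rare words with subword units. In *ACL*, 2016.

X. Song, A. Salcianu, Y. Song, D. Dopson, and D. Zhou. Fast WordPiece tokenization. In *EMNLP*, 2021.

T. Vieira et al. Language models over canonical byte-pair encodings. arXiv:2506.07956, 2025.

## A ADDITIONAL PROOFS

### A.1 Theorem 7 over a Fixed Alphabet

Let $\Sigma$ contain $0$ and $1$. Number the symbols of $\Gamma$ by strings $e_1\cdots e_d$ of $d=\lceil\log_2|\Gamma|\rceil$ bits, and use the codewords $110\,e_10\,e_20\cdots e_d0$. A codeword ends in $0$ and contains $11$ only at its beginning. Hence distinct occurrences of codewords never overlap, in any string.

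Replace each piece by its coded version, at the same cost. Add the symbols of $\Sigma$ as pieces, each at the cost of a single symbol of $\Gamma$. Encode $E(y)$ in the same way.

In any segmentation, a codeword occurrence either lies inside a coded piece or is spelled entirely with single symbols. The second option is never optimal, since the codeword is itself a cheaper piece. Symbols outside all codeword occurrences must be single tokens. The count of a string is therefore the number of these outside symbols, plus the original counts of its decoded maximal blocks of adjacent codewords.

Define the new $C_0$ by the same decomposition. Equation (4) is preserved, and lengths grow by the factor $2d+3=O(\log(gmw))$. □

### A.2 Proof of Proposition 10

Put $W=2^b$, and let $D(x)$ be the minimum cost of $x$. Let $x^{(i)}$ denote $x$ with its last $i$ symbols removed. For $0\le i\le\min\{L-1,|x|\}$,

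$$|D(x^{(i)})-D(x)|\le LW.$$

For one direction, append $i$ single symbols to an optimal segmentation of $x^{(i)}$. For the other, truncate an optimal segmentation of $x$ and spell the remainder of any cut piece with single symbols.

Let $\alpha(x)$ be the longest suffix of $x$, possibly empty, that is a proper prefix of a piece. The *type* of $x$ consists of $\alpha(x)$ and the integers $D(x^{(i)})-D(x)$ for $1\le i\le|\alpha(x)|$. There are at most $N(2LW+1)^{L-1}$ types.

Every occurrence of a piece in $xy$ that ends inside $y$ lies within the suffix $\alpha(x)y$. By induction on the prefixes $y'$ of $y$, the type of $x$ and the string $y$ determine $D(xy')-D(x)$. They also determine the last piece chosen at each position of $y$.

Follow these choices backward from the end of $xy$ until a prefix of $x$ remains. This gives

$$C(xy)=C(x^{(i)})+k,$$

where $i\in\{0,\dots,|\alpha(x)|\}$ and $k$ depend only on the type and on $y$. The Hankel rows of one type thus lie in the span of the function $k(y)$ and at most $L$ indicators of the values of $i(y)$. Summing over types proves the rank bound, and Lemma 5 gives the running time.

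For the lower bound, use the proof of Theorem 8 with $g=2$ and the given $r$. Then $L\le3(6r+7)=O(r)$ and $b=\lceil n/r\rceil+O(\log n)=O(n/r)$, so $L(b+\log L)=O(n)$. A learner with $\varepsilon=\delta=1/10$ has $\Delta\ge0.31$. If its running time $\tau$ were at most $2^{\gamma'n}$ for a sufficiently small constant $\gamma'>0$, then (7) would contradict the exponential PRF assumption. □

### A.3 Proof of Proposition 11

Draw $M$ samples and query the segmentation of every prefix of each. Let $V'\subseteq V$ consist of $\Sigma$ and all observed pieces. Introduce variables $c'(t)\ge1$ for $t\in V'$, extended additively to segmentations.

For each nonempty sample prefix $z$, and each factorization $z=z't$ with $t\in V'$, impose

$$c'(S(z'))+c'(t)\ \ge\ c'(S(z))+\mathbf 1\{t\text{ is longer than the last piece of }S(z)\}. \tag{8}$$

The true costs satisfy (8), by optimality, integrality and the tie rule.

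Conversely, every solution reproduces $S(z)$ on all sample prefixes, by induction on $|z|$. Indeed, the true last piece attains the value $c'(S(z))$ in the dynamic program. By (8), no piece attains a smaller value, and no longer piece attains the same value.

The constraints $c'(t)\ge1$ ensure that the feasible region has a vertex, which linear programming finds in polynomial time. There are at most $N$ variables, and the coefficients are integers of absolute value at most $\ell$. By Cramer's rule, the vertex and $V'$ together have a description of $s=\mathrm{poly}(N,\log\ell)$ bits, whatever the value of $M$.

The probability that some hypothesis of this length has segmentation error above $\varepsilon$ and yet fits all samples is at most $2^{s+1}e^{-\varepsilon M}$. Taking $M=O((s+\log(1/\delta))/\varepsilon)$ completes the proof. □

### A.4 Proof of Proposition 12

Take the width-five program for $F_K$, of length $m=Qn$, with transitions $\pi_k(s,e)$. Name the states of each layer $0,\dots,4$ so that the program starts in state $0$ and, on $z^Q$, ends in state $3+F_K(z)$.

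Use position symbols as in Theorem 7, now with positions $1,\dots,6m+4$ and reading positions $6,12,\dots,6m$. For every $k\in[m]$, state $s$ and bit $e$, include the run on

$$(6(k-1)+s,\ 6k+\pi_k(s,e)]$$

that carries $e$. These *transition pieces* have between 2 and 10 symbols, and each contains exactly one reading position. On $E(z^Q)$, the computation determines $m$ consecutive transition pieces. They are followed by one single symbol if $F_K(z)=0$, and by nothing otherwise. We show that each family has a tokenizer with

$$C(E(z^Q))=m+1-F_K(z). \tag{9}$$

*Greedy.* At each of the first $m$ token starts exactly one transition piece matches, so the tokenizer follows the computation.

*Fewest-piece.* At least $m$ tokens are needed, with equality only if every token contains a reading position. A single symbol starting at endpoint $6(k-1)+s$ with $s\le4$ contains none. By induction from the left, a segmentation with $m$ tokens must follow the computation, and this covers the input only when $F_K(z)=1$. Otherwise the segmentation above attains $m+1$.

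*BPE.* Add all nonempty prefixes of transition pieces to the vocabulary. Include the merge $(u,a)$ for every such prefix $ua$ with $u\ne\lambda$ and $a$ a symbol. Order these merges by the starting position of $u$, so that the leftmost applicable merge has the highest priority.

A transition piece is never a left operand, since the only other transition piece with the same start differs at the reading position. BPE therefore builds the pieces of the computation from left to right, one symbol at a time. This proves (9).

By (9), logged counts for uniform $z$ can be generated with an oracle for $F_K$. An accurate emulator would predict $F_K$ at a fresh point. As in the proof of Theorem 8, this contradicts the PRF assumption. □
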